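# Model-Free Explicit Reference Governor on $SO(3)$: A Sharp Energy Threshold and Slew-Time Limits for Passive Spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies attitude maneuvers under a torque bound $\tau_{\max}$ and finitely many pointing constraints, for spacecraft with unknown inertia and unknown, possibly infinite-dimensional, internal dynamics. We assume only the balances of energy and angular momentum, a bound $E_0$ on the initial energy, exact measurements, and no external disturbance. Let $w_0$ be the angular clearance at the tightest point of the widest path to the target, and let $\Gamma_*=\tau_{\max}w_0$. One controller steers all such spacecraft safely to the target if $E_0<\Gamma_*$, and no well-posed causal controller does so if $E_0>\Gamma_*$. Below the threshold, a closed-form reference governor on a path computed offline suffices. We also bound the least worst-case slew time that any such controller can achieve when the inertia is at most $\bar J$. This time has order $\sqrt{\bar J}/(\Gamma_*-E_0)$, provided the initial attitude is off target and has clearance above $w_0$. For an eigenaxis slew through an angle $L$ whose tightest point is the target, it is asymptotic to $L\sqrt{2\bar J}/(\sqrt{\Gamma_*}-\sqrt{E_0})$ as $E_0\uparrow\Gamma_*$ and then the pointing tolerance tends to zero.

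## I. INTRODUCTION

Spacecraft must often turn through large angles with limited torque while keeping instruments away from bright objects. Such maneuvers are naturally posed on $SO(3)$ [1]. They are usually analyzed for a rigid body, although appendages and propellant store energy that attitude sensors do not see.

For a known rigid body, the constraints can be enforced by predictive control [2] or, without online optimization, by the Explicit Reference Governor (ERG) [3]–[5]. Later work removes the rate measurement [6], combines the ERG with barrier functions [7], or admits star-shaped constraints [8]. Inertia-free saturated laws are available when there are no pointing constraints [9], and rate limits have been enforced for flexible spacecraft with a modal model [10].

Our starting point is the periodic event-triggered ERG of Nakano et al. [11]. They prove convergence of a rigid body under one pointing constraint, from almost all initial attitudes in their safe set, by bounding the total variation of the auxiliary reference. Their safety margin evaluates a Lyapunov function and therefore needs the inertia and the whole state. With unknown internal dynamics, a controller knows only the work it has done. It cannot tell whether that work was dissipated, or was stored and will return in a narrow passage. This raises two questions: when can the maneuver still be guaranteed, and how fast?

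To answer them, we turn the total variation bound into a design rule. A reference that travels a distance $L$, and advances only against a torque below $f$, injects at most the energy $fL$ into any plant. Bounded energy implies bounded angular momentum, so the plant cannot resist the torque $f$ for long. This gives safety, convergence, and an explicit time bound (Theorem 1), with exponential convergence for rigid bodies and damped flexible modes (Theorem 2). We then compare the governor with all causal controllers that are safe and convergent for every passive spacecraft. Its energy threshold cannot be improved (Theorem 3). Under the geometric conditions stated in the abstract, its slew time with large gains has the optimal order and, for eigenaxis slews, the optimal leading constant (Theorems 4 and 5). Above the threshold, no deadline can be guaranteed at small tolerances, even for conservative elastic structures of known total inertia (Theorem 6).

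Several ingredients have precedents. Obstacle avoidance through total energy goes back to Koditschek [12], and safe sets that bound kinetic energy by a multiple of the clearance appear in [13]. We also draw on energy accounting at a port [14], governors that move along a fixed path [15], and damping proportional to the spring torque [16]. Our converse results are constrained analogues of the converse passivity theorem [17]. They use the fact that a lossless system can imitate other systems for a finite time [18], [19]. To our knowledge, the exact threshold and the slew-time bounds are new.

### Notation and Preliminaries

We write $\hat xy=x^\wedge y=x\times y$, and $\|\cdot\|$ is the Euclidean norm. The distance $\operatorname{dist}(R,Q)\in[0,\pi]$ is the rotation angle of $QR^\top$. It is bi-invariant, and a curve with $\dot R=\hat\Omega R$ has length $\int\|\Omega\|dt$. If $Q=\exp(r\hat n)$ with $\|n\|=1$ and $0<r<\pi$, and if $\dot Q=\hat zQ$ or $\dot Q=Q\hat z$, then Rodrigues' formula gives

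$$\dot r=n^\top z,\qquad \|z\|^2=\dot r^2+4\sin^2(r/2)\,\|\dot n\|^2. \tag{1}$$

Differential relations are understood almost everywhere.

## II. PROBLEM STATEMENT

The actuators and instruments are mounted on a rigid hub with attitude $R\in SO(3)$, body angular velocity $\omega$, and external control torque $\tau$. We mostly use the inertial vectors $\Omega=R\omega$ and $u=R\tau$, so that $\dot R=\hat\Omega R$. The hub must move from $R_0$ to a constant target $R_d$ subject to

$$\|u\|\le\tau_{\max},\qquad a_{c,i}^\top Ra_{b,i}\ge\cos\theta_i,\quad i=1,\dots,N, \tag{2}$$

where $a_{c,i},a_{b,i}$ are unit vectors and $\theta_i\in(0,\pi)$. This covers keep-in and keep-out cones, which may overlap and may concern different body axes.

Define the *clearance* $d$ and the *bottleneck clearance* $w$ by

$$d(R)=\min_i\big\{\theta_i-\arccos(a_{c,i}^\top Ra_{b,i})\big\},\qquad w(R)=\sup_\gamma\,\min_\gamma d, \tag{3}$$

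where $\gamma$ ranges over continuous paths from $R$ to $R_d$. Put $w_0=w(R_0)$ and $\Gamma_*=\tau_{\max}w_0$.

The pointing constraints read $d(R)\ge0$, and $d$ is $1$-Lipschitz. Turning the most critical boresight along a great circle away from its $a_{c,i}$ shows that, if $d(R)\ge0$, some unit vector $\nu$ satisfies

$$d(e^{x\hat\nu}R)\le d(R)-x\quad\text{for } 0\le x\le d(R)+\pi-\max_i\theta_i. \tag{4}$$

**Plants.** A *motion* is a locally absolutely continuous curve $R$ on $[0,T]$ or $[0,\infty)$ with $R(0)=R_0$. A *spacecraft* is any set of pairs $(R,u)$ of motions and bounded measurable torques, called its *trajectories*. Given $E_0>0$, set

$$E(t)=E_0+\int_0^tu^\top\Omega\,dt',\qquad h(t)=h_0+\int_0^tu\,dt'.$$

A spacecraft belongs to the class $\mathcal P(E_0,\bar J)$ if each of its trajectories satisfies, for some $h_0\in\mathbb R^3$,

$$\|h(t)\|^2\le2\bar JE(t)\quad\text{for all }t. \tag{5}$$

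This is our only assumption on the dynamics. It holds for a material system with no other external load, no internal energy source, nonnegative potential energy, initial energy at most $E_0$, and moments of inertia about the mass center at most $\bar J$. Indeed, take $h$ to be the total angular momentum. By the Cauchy–Schwarz inequality, $\|h\|^2/(2\bar J)$ is at most the kinetic energy, which is at most $E$. Nonlinear elastic parts and liquids are thus included, for every solution that obeys the two balance laws.

A standard example is the modal model

$$J\dot\omega+G^\top\ddot q=(J\omega+G^\top\dot q)^\wedge\omega+\tau,\qquad \ddot q+C_q\dot q+K_qq+G\dot\omega=0, \tag{6}$$

with $J\succ G^\top G$, $K_q\succ0$, and $C_q\succeq0$. Without $q$, it is the rigid body of [11]. Its energy

$$\mathcal E=\tfrac12\omega^\top J\omega+\dot q^\top G\omega+\tfrac12\|\dot q\|^2+\tfrac12q^\top K_qq$$

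is positive definite and obeys $\dot{\mathcal E}=\tau^\top\omega-\dot q^\top C_q\dot q$. The vector $h=R(J\omega+G^\top\dot q)$ satisfies $\dot h=u$ and, because $GJ^{-1}G^\top\preceq I$, also $h^\top RJ^{-1}R^\top h\le2\mathcal E$. Hence (6) lies in $\mathcal P(E_0,\lambda_{\max}(J))$ whenever $\mathcal E(0)\le E_0$.

**Controllers.** A *controller* is a causal map $\mathcal K$ from motions to measurable torques bounded by $\tau_{\max}$. It may use the whole history of $R$ and $\Omega$ and any amount of computation. We require well-posedness on damped spherical bodies. That is, for all $j>0$ and $b\ge0$, every motion on $[0,T]$ with Lipschitz $\Omega$ has a continuation to $[0,\infty)$, again with Lipschitz $\Omega$, such that

$$j\dot\Omega=\mathcal K(R)-b\Omega\quad\text{for }t>T. \tag{7}$$

This includes a start from rest at $T=0$. A trajectory is *closed-loop* if $u=\mathcal K(R)$.

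A controller is *robust at level $E_0$* if, for every $\bar J$ and every spacecraft in $\mathcal P(E_0,\bar J)$, it achieves:

(i) **Constraint Satisfaction:** every closed-loop trajectory obeys (2);

(ii) **Convergence:** $R(t)\to R_d$ along every closed-loop trajectory on $[0,\infty)$.

Stored energy may be released arbitrarily late, so we measure speed by the total time spent off target. For a tolerance $\delta>0$, let

$$T_\delta=\operatorname{meas}\{t\ge0:\operatorname{dist}(R(t),R_d)>\delta\},\qquad T_\delta^*(E_0,\bar J)=\inf_{\mathcal K}\,\sup T_\delta. \tag{8}$$

The infimum is over controllers robust at level $E_0$. The supremum is over closed-loop trajectories on $[0,\infty)$ of spacecraft in $\mathcal P(E_0,\bar J)$. Thus a controller may be tuned for $\bar J$, but its safety and convergence may not depend on that bound.

## III. CONTROL ARCHITECTURE

As in [5], [11], an inner loop attracts $R$ to an auxiliary reference $R_g$, and an outer loop moves $R_g$ toward $R_d$.

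### A. Attitude Stabilization Controller

Write $R_gR^\top=\exp(r\hat n)$ with $0\le r<\pi$. For a gain $k_p>0$, define

$$F(r)=\min\{k_pr,\tau_{\max}\},\qquad U(r)=\int_0^rF,\qquad \sigma=F(r)n.$$

The control law is

$$u=\sigma-\mu\Big(n+\frac{\Omega}{\|\Omega\|}\Big), \tag{9}$$

where $\mu=0$ until the reference has reached the end of its path, and

$$\mu=\min\{F(r)/3,\;k_d\|\Omega\|\},\qquad k_d>0,$$

afterward. The second term in (9) is zero when $\mu=0$. In each phase the law is locally Lipschitz, since $\mu\le k_pr/3$ and $\mu\le k_d\|\Omega\|$.

The damping term replaces part of the spring torque, so no torque has to be reserved for it:

$$\|u\|\le(F-\mu)+\mu\le\tau_{\max}.$$

Let $\dot R_g=\hat\Omega_gR_g$ and $Q=R_gR^\top$. Then $\dot Q=(\Omega_g-Q\Omega)^\wedge Q$ and $Q^\top n=n$, so (1) gives $\dot r=n^\top(\Omega_g-\Omega)$. The function $V=E+U(r)$ therefore satisfies

$$\dot V=\sigma^\top\Omega_g-P,\qquad P:=\mu\big(\|\Omega\|+n^\top\Omega\big)\ge0. \tag{10}$$

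### B. Reference Path and Energy Budget

Choose offline a path $\gamma:[0,L]\to SO(3)$ from $R_0$ to $R_d$, with $\gamma'=\hat\xi\gamma$. The unit vector $\xi(s)$ is right-continuous and Lipschitz on each of finitely many subintervals. Its total variation $K$ measures the turning of the path, and $K=0$ for a rotation about a fixed axis.

Choose $k_p$ and a torque level $f>0$ such that

$$E_0+fs+\frac{\tau_{\max}^2}{2k_p}\le\tau_{\max}\,d(\gamma(s))\quad\text{for all }s\in[0,L]. \tag{11}$$

This is possible whenever $E_0<\Gamma_*$. Take a path with $\min d>E_0/\tau_{\max}$, approximate it uniformly by a broken geodesic, and choose $f$ small and $k_p$ large.

For a single cone the path is explicit. First rotate about $a_{c,1}$ until the boresight is on the meridian of its target direction. Then move it along that meridian, and finally roll about it. The clearance is constant on the first and third arcs and monotone on the second. Thus, for every pair of attitudes,

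$$N=1\quad\Longrightarrow\quad w_0=\min\{d(R_0),d(R_d)\}. \tag{12}$$

## IV. MODEL-FREE REFERENCE GOVERNOR ON $SO(3)$

### A. Update Mechanism

Set $R_g=\gamma(s)$ and $s(0)=0$. With a gain $\kappa>0$, let

$$\dot s=\kappa\max\{0,\;f-\xi(s)^\top\sigma\}\quad\text{while }s<L. \tag{13}$$

From the arrival time $t_a=\inf\{t:s(t)=L\}$ onward, $s$ is held at $L$. The reference thus advances only while the torque along the path is below $f$. The margin $f-\xi^\top\sigma$ replaces the Lyapunov margin of the usual ERG, and it depends on attitudes alone.

Since $s$ is nondecreasing, it crosses each breakpoint of $\xi$ at most once, and the equations are locally Lipschitz in between. To define the law on all motions, set $u=0$ permanently if $r$ reaches $\pi$. Then (9) and (13) form a controller in the sense of Section II.

### B. Stability Analysis

For the analysis only, introduce

$$\Gamma=E_0+fL,\qquad H_0=\sqrt{2\bar JE_0},\qquad H=\sqrt{2\bar J\Gamma},\qquad F_\delta=F(\delta/2).$$

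**Theorem 1.** *Assume (11). For every $\bar J$, every closed-loop trajectory of (9), (13) with a spacecraft in $\mathcal P(E_0,\bar J)$ satisfies*

*(i) $E+\tau_{\max}r\le\tau_{\max}d(R_g)$, and the constraints (2) hold.*

*If the trajectory is defined on $[0,\infty)$, then also:*

*(ii) the reference arrives at a time*

$$t_a\le\frac{L}{\kappa f}+\frac{H_0+(1+K)H}{f}; \tag{14}$$

*(iii) for every $\delta>0$,*

$$T_\delta\le t_a+\frac{12H}{F_\delta}+\frac{72H\Gamma}{\delta F_\delta^2}+\frac{288H^2\Gamma}{k_d\delta^2F_\delta^2}; \tag{15}$$

*(iv) $R(t)\to R_d$.*

*Proof.* We begin with (i). Whenever $\dot s>0$, (13) gives $\xi^\top\sigma<f$. Since $\Omega_g=\dot s\,\xi$, (10) yields $\dot V\le f\dot s-P$. As long as $r<\pi$, it follows that

$$E(t)+U(r(t))+\int_0^tP\le E_0+fs(t)\le\Gamma. \tag{16}$$

We have $U(r)\ge\tau_{\max}r-\tau_{\max}^2/(2k_p)$, so (11) and (16) give the inequality in (i). By (5), $E\ge0$, and hence $r\le d(R_g)\le\theta_1<\pi$. By continuity, $r$ never reaches $\pi$. Finally, $d(R)\ge d(R_g)-r\ge0$.

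We next prove (ii). By (5) and (16), $\|h(0)\|\le H_0$ and $\|h(t)\|\le H$. For $t<t_a$ we have $\sigma=u=\dot h$. Because $s$ is monotone, $\xi(s(\cdot))$ has total variation at most $K$. Integration by parts gives

$$\int_0^t\xi^\top\sigma=\big[\xi^\top h\big]_0^t-\int_0^th^\top d\xi\le H_0+(1+K)H.$$

On the other hand, (13) implies

$$L\ge s(t)\ge\kappa\Big(ft-\int_0^t\xi^\top\sigma\Big).$$

These two inequalities prove (14).

For (iii), let $t\ge t_a$, so that $r=\operatorname{dist}(R,R_d)$ and $\dot r=-n^\top\Omega$. Let $\chi(r)$ equal $0$ for $r\le\delta/2$, equal $1$ for $r\ge\delta$, and be linear in between. Define

$$A=\int_{t_a}^t\chi^2,\qquad B=\int_{t_a}^t\chi\|\Omega\|.$$

The momentum balance bounds $A$ in terms of $B$. Put $y=\chi^2n$. Where $\chi>0$, we have $2\sin(r/2)\ge2r/\pi\ge\delta/4$. Together with $|\chi'|\le2/\delta$ and (1), this gives

$$\|\dot y\|^2=(2\chi\chi'\dot r)^2+\chi^4\|\dot n\|^2\le(4/\delta)^2\chi^2\|\Omega\|^2.$$

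Moreover, $u^\top n\ge F-2\mu\ge F/3$, so $u^\top y\ge F_\delta\chi^2/3$. Integrating $\frac{d}{dt}(h^\top y)=u^\top y+h^\top\dot y$, we obtain

$$\frac{F_\delta}{3}A\le2H+\frac{4H}{\delta}B. \tag{17}$$

The energy balance bounds $B$ in terms of $\sqrt A$. Put $D=\|\Omega\|-\dot r\in[0,2\|\Omega\|]$, so that $P=\mu D$. If $\mu=F/3$, then $\chi D\le3P/F_\delta$. If $\mu=k_d\|\Omega\|$, then $D\le\sqrt{2P/k_d}$. The function $\Phi(r)=\int_0^r\chi$ satisfies $0\le\Phi\le U/F_\delta$. Hence (16) and the Cauchy–Schwarz inequality give

$$B\le\Phi(r(t))+\int_{t_a}^t\chi D\le\frac{3\Gamma}{F_\delta}+\sqrt{\frac{2\Gamma A}{k_d}}. \tag{18}$$

Combining (17) and (18) yields $A\le c_1+c_2\sqrt A$, where

$$c_1=\frac{6H}{F_\delta}+\frac{36H\Gamma}{\delta F_\delta^2},\qquad c_2=\frac{12H}{\delta F_\delta}\sqrt{\frac{2\Gamma}{k_d}}.$$

Thus $A\le2c_1+c_2^2$ for all $t$. Since $\chi=1$ when $r>\delta$, this proves (15).

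It remains to prove (iv). By (18), $B$ is also bounded. Hence $\Phi(r(t))$ has finite total variation and converges. A positive limit would keep $\chi$ bounded away from zero for large $t$, which contradicts the bound on $A$. Therefore $\limsup r\le\delta/2$, and $\delta$ is arbitrary. ∎

### C. Exponential Convergence

Theorem 1 uses no equation of motion. For the model (6), we also obtain existence of solutions and a rate for the full state.

**Theorem 2.** *Assume (11). Consider (6) with $\mathcal E(0)\le E_0$, either without modes or with $C_q\succ0$. The closed loop has a unique solution on $[0,\infty)$. There are $c,C>0$, depending on the plant, the design, and the initial state, such that*

$$\operatorname{dist}(R,R_d)+\|\omega\|+\|q\|+\|\dot q\|\le Ce^{-ct}.$$

*Proof.* The vector field is locally Lipschitz between finitely many switching times. By Theorem 1 and (16), $r\le\theta_1<\pi$ and $\mathcal E\le E\le\Gamma$. The solution is therefore unique and global, and $R\to R_d$.

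Since $\ddot R$ is bounded, Barbalat's lemma gives $\omega\to0$. With $\psi=\dot q+G\omega$, the modal equation becomes

$$\dot q=\psi-G\omega,\qquad \dot\psi=-K_qq-C_q\psi+C_qG\omega.$$

This is a Hurwitz linear system with a vanishing input, so $q,\dot q\to0$.

For $t\ge t_a$, set $e=rR^\top n$ and $x=(e,\omega,q,\dot q)$. Near $x=0$, we have $\dot e=-\omega+O(\|x\|^2)$ and

$$\tau=k_pe-\mu\Big(\frac e{\|e\|}+\frac\omega{\|\omega\|}\Big),\qquad \mu=\min\{k_p\|e\|/3,\;k_d\|\omega\|\}.$$

Dropping the remainder in $\dot e$ and the gyroscopic term in (6) leaves a system $\dot x=\mathcal A(x)$. The map $\mathcal A$ is globally Lipschitz and positively homogeneous of degree one. The positive definite quadratic form $V_1=\mathcal E+k_p\|e\|^2/2$ obeys $\dot V_1=-P-\dot q^\top C_q\dot q$ for this system, and also for the true system near the origin.

Consider a solution of $\dot x=\mathcal A(x)$ with $\dot V_1\equiv0$. Then $\dot q\equiv0$ and $P\equiv0$. The latter implies $\tau=k_pe$ and $\frac d{dt}\|e\|^2=2\|e\|\|\omega\|$. Thus $J\ddot e=-k_pe$, so $\|e\|^2$ is both quasi-periodic and nondecreasing, hence constant. If $e\ne0$, then $\omega\equiv0$, which contradicts $J\dot\omega=k_pe$. Therefore $e\equiv0$, and then $x\equiv0$.

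By LaSalle's principle and homogeneity, there is $T_1>0$ such that $V_1(x(T_1))\le V_1(x(0))/4$ for all solutions of $\dot x=\mathcal A(x)$. By Grönwall's inequality, the true solution from a small $x(0)$ differs by $O(\|x(0)\|^2)$ on $[0,T_1]$. Near the origin, $V_1$ is therefore at least halved over each interval of length $T_1$. ∎

## V. LIMITS OF ALL ROBUST CONTROLLERS

### A. Energy Threshold

We use a finite-dimensional *test spacecraft*. It consists of a hub of inertia $jI_3$, an inner sphere of inertia $mI_3$ and momentum $p$, and a lossless store of energy $W>0$ that drives an internal torque $v$:

$$j\dot\Omega=u+v,\quad \dot p=-v,\quad \dot W=-v^\top\Big(\Omega-\frac pm\Big),\quad v=\min\Big\{1,\frac W{W_*}\Big\}v_0(t). \tag{19}$$

Here $W_*>0$, and $v_0$ is a fixed bounded measurable function with compact support.

By uniqueness of solutions, $W$ stays positive. The total energy $\frac12j\|\Omega\|^2+\|p\|^2/(2m)+W$ has derivative $u^\top\Omega$, and $h=j\Omega+p$ has derivative $u$. If the initial energy is $E_0$, the Cauchy–Schwarz inequality shows that (19) belongs to $\mathcal P(E_0,j+m)$.

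**Lemma 1.** *Let $(R,u)$ be given on $[0,T]$, with $\Omega$ Lipschitz, and suppose that (5) holds strictly on $[0,T]$. For every sufficiently small $j>0$, this pair is a trajectory of a test spacecraft in $\mathcal P(E_0,\bar J)$ that obeys $j\dot\Omega=u$ after time $T$.*

*Proof.* Set $m=\bar J-j$, $p=h-j\Omega$, and $W=E-\frac12j\|\Omega\|^2-\|p\|^2/(2m)$. As $j\to0$, $W$ tends uniformly to $E-\|h\|^2/(2\bar J)>0$. For small $j$, we may thus take $W_*=\min_{[0,T]}W>0$. Let $v_0=j\dot\Omega-u$ on $[0,T]$ and $v_0=0$ afterward. Then (19) holds on $[0,T]$. ∎

**Lemma 2.** *Let $\mathcal K$ be robust at level $E_0$. Let $R$ be a motion on $[0,T]$ with Lipschitz $\Omega$, let $u=\mathcal K(R)$, and suppose that $E>0$ on $[0,T]$. Then*

$$E(T)\le\tau_{\max}\,w(R(T)). \tag{20}$$

*Proof.* First, every such motion satisfies $d(R(T))\ge0$. Indeed, (5) holds strictly for $h_0=0$ and large $\bar J$, so Lemma 1 makes $(R,u)$ a closed-loop trajectory of a test spacecraft.

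Second, every such motion satisfies $E(T)\le\tau_{\max}d(R(T))$. Suppose not. By stopping quickly and then turning as in (4), we can continue the motion, with Lipschitz $\Omega$, along an arc of length less than $E(T)/\tau_{\max}$ that ends where $d<0$. By causality, the torque on $[0,T]$ is unchanged. Whatever torque $\mathcal K$ applies on the new arc, $\dot E\ge-\tau_{\max}\|\Omega\|$ keeps $E$ positive. This contradicts the first step.

Finally, take the test spacecraft of the first step with $j$ small, and continue the original motion by (7) with $b=0$. This is a closed-loop trajectory, so $R(t)\to R_d$. For $t\ge T$,

$$E(t)\ge E(T)-\tfrac12j\|\Omega(T)\|^2>0.$$

Applying the second step on each $[0,t]$ shows that $\tau_{\max}d\ge E(T)-\frac12j\|\Omega(T)\|^2$ along a path from $R(T)$ to $R_d$. The same lower bound holds for $\tau_{\max}w(R(T))$. Let $j\to0$. ∎

**Theorem 3.** *A controller robust at level $E_0$ exists if $E_0<\tau_{\max}w_0$. None exists if $E_0>\tau_{\max}w_0$.*

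*Proof.* The first claim follows from Section III-B and Theorem 1. For the second, apply Lemma 2 to the constant motion $R\equiv R_0$ on $[0,1]$, for which $E\equiv E_0$. ∎

The quantity $\tau_{\max}w(R)-E$ is thus the exact dynamic safety margin for this class. By Lemma 2, a robust controller must keep it nonnegative along the motions considered there. Wherever it is positive, the governor can be restarted with a new path and will complete the maneuver.

### B. Slew Time

Let $L_\delta$ be the distance from $R_0$ to

$$\mathcal Z=\{R:w(R)>w_0\}\cup\{R:\operatorname{dist}(R,R_d)\le\delta\}.$$

The hub must travel this far before it has passed the bottleneck or reached the target.

**Theorem 4.** *Let $0<E_0<\Gamma_*$ and $\bar J>0$, and let $\mathcal K$ be robust at level $E_0$. For every $T$ with*

$$0<T<\frac{L_\delta\sqrt{2\bar J}}{\sqrt{\Gamma_*}-\sqrt{E_0}}, \tag{21}$$

*some test spacecraft in $\mathcal P(E_0,\bar J)$ has a closed-loop trajectory on $[0,\infty)$ with $\operatorname{dist}(R(t),R_d)>\delta$ for all $t\in[0,T]$.*

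*Proof.* We let the hub feel viscous friction against inertial space. We show that the controller must then move slowly, and that a free spacecraft can imitate this friction up to time $T$.

Choose $J'<\bar J$ such that (21) still holds with $J'$ in place of $\bar J$. Put

$$j=\frac{\bar J-J'}2,\qquad b=\frac{\sqrt{2J'}\,(\sqrt{\Gamma_*}+\sqrt{E_0})}{L_\delta}.$$

Then

$$\frac{T(\Gamma_*-E_0)}b<L_\delta^2,\qquad bT\le2J'\,\frac{\sqrt{\Gamma_*}+\sqrt{E_0}}{\sqrt{\Gamma_*}-\sqrt{E_0}}. \tag{22}$$

Take a solution of (7) starting from rest, and define

$$\ell(t)=\int_0^t\|\Omega\|,\qquad Y(t)=E_0+b\int_0^t\|\Omega\|^2.$$

Along it, $E=Y+\frac12j\|\Omega\|^2>0$. While $\ell(t)<L_\delta$, we have $R(t)\notin\mathcal Z$, and Lemma 2 gives $Y\le E\le\Gamma_*$. For such $t\le T$, the Cauchy–Schwarz inequality gives $\ell(t)^2\le T(\Gamma_*-E_0)/b$. By (22) and continuity, $\ell<L_\delta$ and $Y\le\Gamma_*$ on all of $[0,T]$. In particular, the hub stays off target.

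It remains to find an initial momentum for which (5) holds. Let $0\le t_1\le t_2\le T$ and $Y_k=Y(t_k)$. Since $E_0\le Y_1\le Y_2\le\Gamma_*$,

$$\frac{\sqrt{Y_2}-\sqrt{Y_1}}{\sqrt{Y_2}+\sqrt{Y_1}}\le\frac{\sqrt{\Gamma_*}-\sqrt{E_0}}{\sqrt{\Gamma_*}+\sqrt{E_0}}.$$

The Cauchy–Schwarz inequality and (22) now yield

$$b\big(\ell(t_2)-\ell(t_1)\big)\le\sqrt{bT(Y_2-Y_1)}\le\sqrt{2J'Y_1}+\sqrt{2J'Y_2}.$$

Thus the closed intervals with centers $b\ell(t)$ and radii $\sqrt{2J'Y(t)}$, $t\in[0,T]$, intersect pairwise. Each also meets $[0,b\ell(T)]$. Pairwise intersecting compact intervals have a common point, which here equals $b\ell(t_0)$ for some $t_0\in[0,T]$.

Define $h(t)=j\Omega(t)+b\int_{t_0}^t\Omega$. Then $\dot h=u$, and on $[0,T]$,

$$\|h\|\le j\|\Omega\|+\sqrt{2J'Y}\le\sqrt{2(j+J')E}<\sqrt{2\bar JE}.$$

Lemma 1 supplies the test spacecraft, and (7) with $b=0$ extends its trajectory to $[0,\infty)$. ∎

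**Theorem 5.** *Let $0<E_0<\Gamma_*$, $\bar J>0$, and $0<\delta<\operatorname{dist}(R_0,R_d)$.*

*(i) Suppose that $d\ge d(R_d)$ along a shortest path from $R_0$ to $R_d$, of length $L$. Then*

$$\frac{(L-\delta)\sqrt{2\bar J}}{\sqrt{\Gamma_*}-\sqrt{E_0}}\le T_\delta^*\le\frac{L\sqrt{2\bar J}}{\sqrt{\Gamma_*}-\sqrt{E_0}}+\Big(12+\frac{72w_0}\delta\Big)\frac{\sqrt{2\bar J\Gamma_*}}{\tau_{\max}}. \tag{23}$$

*(ii) For any arrangement of cones with $d(R_0)>w_0$ or $d(R_d)=w_0$, there are $c,C>0$, independent of $E_0$ and $\bar J$, such that*

$$\frac{c\sqrt{\bar J}}{\Gamma_*-E_0}\le T_\delta^*\le\frac{C\sqrt{\bar J}}{\Gamma_*-E_0}. \tag{24}$$

*Both upper bounds are obtained from the governor (9), (13) in the limit of large gains, with a path and torque level independent of $\bar J$.*

*Proof.* In (i), $w_0=d(R_d)$ and $w\le w_0$ everywhere. Hence $L_\delta=L-\delta$, and Theorem 4 gives the lower bound. For the upper bound, use the shortest path, for which $K=0$, and choose $f$ so that $\Gamma=\Gamma_*-\tau_{\max}^2/(2k_p)$. For large $k_p$, we have $f>0$ and $F_\delta=\tau_{\max}$, and (11) holds. Moreover,

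$$\frac{H_0+H}f=\frac{L\sqrt{2\bar J}}{\sqrt\Gamma-\sqrt{E_0}}.$$

Letting $k_p,k_d,\kappa\to\infty$ in (14) and (15) proves (23).

In (ii), we first check that $L_\delta>0$. If $d(R_d)=w_0$, the set $\{w>w_0\}$ is empty. If $d(R_0)>w_0$, this set has no point at distance less than $d(R_0)-w_0$ from $R_0$, since joining $R_0$ to such a point would give $w(R_0)>w_0$. Theorem 4 now gives the lower bound with $c=L_\delta\sqrt{2\Gamma_*}$.

For the upper bound, we need paths whose length and turning stay bounded as $E_0\uparrow\Gamma_*$. The components of $\{d\ge w_0-1/k\}$ that contain $R_d$ form a decreasing sequence of compact connected sets, each containing $R_0$. Their intersection is connected, so $R_0$ and $R_d$ lie in one component of the semialgebraic set $\{d\ge w_0\}$.

We use two standard facts [21]. Two points in one component of a semialgebraic set are joined in it by a semialgebraic path. A semialgebraic function of one variable is $C^1$ and monotone on each of finitely many intervals that cover its domain up to finitely many points. Applying the second fact to the coordinates of the path and of its unit tangent shows that its length $L_0$ and turning $K_0$ are finite.

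Put $\Delta=\Gamma_*-E_0$ and $\varepsilon=\min\{1,\Delta/(4\tau_{\max})\}$. Replace the tangent $\xi$ by a step function formed from its values on a grid of mesh $\rho$. The turning does not increase, and $\xi$ changes by at most $\rho K_0$ in $L^1$. By bi-invariance, the path moves by at most $\rho K_0$, which we make smaller than $\varepsilon$. Append a shortest arc to $R_d$.

The new path has $L\le L_0+1$, $K\le K_0+2$, and clearance at least $w_0-\varepsilon$. Condition (11) holds with $f=\Delta/(2L_0+2)$ and large $k_p$. Letting $k_p,k_d,\kappa\to\infty$ in (14) and (15), and using $\Delta\le\Gamma_*$, proves (24). ∎

The last term in (23) does not depend on $E_0$. The ratio of the two bounds therefore tends to $L/(L-\delta)$ as $E_0\uparrow\Gamma_*$, which gives the asymptotic formula in the abstract.

### C. Conservative Elastic Spacecraft

The test spacecraft (19) contains a timed mechanism. We now show that the same threshold obstructs guaranteed maneuver times for a time-invariant, purely elastic structure.

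Attach to a hub of inertia $jI_3$ a continuum of concentric spherical shells, indexed by $x\in[0,X]$. Their inertia density and isotropic torsional stiffness both equal $b$, with $x$ measured in travel time. The shell $x=0$ is fixed to the hub, and the end $x=X$ is free. Write the inertial angular velocity and twist of the shells as $\alpha+\beta$ and $\alpha-\beta$. The dynamics are the wave map equations on $SO(3)$:

$$\begin{aligned}&(\partial_t-\partial_x)\alpha=\beta\times\alpha,\qquad(\partial_t+\partial_x)\beta=\alpha\times\beta,\\&(\alpha+\beta)(0,t)=\Omega,\qquad(\alpha-\beta)(X,t)=0,\qquad j\dot\Omega=u+b(\alpha-\beta)(0,t).\end{aligned} \tag{25}$$

We consider bounded solutions, with the equations integrated along characteristics. The norms of $\alpha$ and $\beta$ are constant on their respective characteristics. The energy and momentum,

$$\tfrac12j\|\Omega\|^2+b\int_0^X(\|\alpha\|^2+\|\beta\|^2)\,dx,\qquad j\Omega+b\int_0^X(\alpha+\beta)\,dx,$$

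have derivatives $u^\top\Omega$ and $u$. With initial energy at most $E_0$, this spacecraft thus lies in $\mathcal P(E_0,j+bX)$.

**Theorem 6.** *Let $E_0>\tau_{\max}(w_0+\delta)$. For every controller and all $\bar J,T>0$, there is a spacecraft (25), of total inertia $\bar J$ and initial energy at most $E_0$, with a closed-loop trajectory that either violates a pointing constraint or satisfies $\operatorname{dist}(R,R_d)>\delta$ throughout $[0,T]$.*

*Proof.* Choose $\eta>0$ with $\tau_{\max}(w_0+\delta+6\eta)\le E_0$ and $2\eta\le\pi-\max_i\theta_i$. Put

$$\bar\omega=\tau_{\max}/b,\qquad \varepsilon=\eta/\bar\omega,\qquad j=b\varepsilon,\qquad X=(\bar J-j)/b.$$

Take $b$ so small that $X\ge T+(\eta+\pi)/\bar\omega$.

We first construct a motion on an interval $[0,T']$ with $T'\le X$. Solve (7) from rest, noting that $\|\Omega\|\le\bar\omega$. If this motion violates a constraint on $[0,T]$, or stays off target there, keep it and set $T'=T$.

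Otherwise, join a point of the motion in the $\delta$-ball to $R_d$ by a shortest arc. The definition of $w_0$ then gives a time $t_1\le T$ with $0\le d(R(t_1))\le w_0+\delta$. Replace the motion after $t_1$ as follows. With $\nu$ from (4), change $\Omega$ linearly to $\bar\omega\nu$ in time $\varepsilon$. Then turn at that velocity through the angle $d(R(t_1))+2\eta\le\pi$, ending at time $T'$. The first stage moves the hub by at most $\eta$, so bi-invariance and (4) give $d(R(T'))\le-\eta$.

In either case, let $u=\mathcal K(R)$ and

$$g=\frac{j\dot\Omega+b\Omega-u}{2b}.$$

The function $g$ vanishes wherever (7) holds. Its norm is at most $2\bar\omega$ during the linear change and at most $\bar\omega$ during the final turn. Thus either $g\equiv0$, or

$$b\int_0^{T'}\|g\|^2\le\tau_{\max}\big(4\eta+d(R(t_1))+2\eta\big)\le E_0. \tag{26}$$

We now find initial data that deliver $g$ as the incoming wave. Prescribe $\alpha(0,t)=g(t)$ and $\beta(0,t)=\Omega(t)-g(t)$ for $0<t<T'$, and zero for all other real $t$. Solve the first line of (25) with $x$ as the evolution variable. Picard iteration along characteristics gives a bounded solution on a strip whose width depends only on the supremum of the data. As in [20], the identities

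$$\|\alpha(x,t)\|=\|\alpha(0,t+x)\|,\qquad\|\beta(x,t)\|=\|\beta(0,t-x)\|$$

allow continuation to $x=X$.

Since $X\ge T'$, both waves vanish at $x=X$ for $0\le t\le T'$, so the free-end condition holds. The hub equation holds by the definition of $g$. At $t=0$ we have $\Omega=0$ and $\beta=0$, so the initial energy is $b\int_0^{T'}\|g\|^2\le E_0$. ∎

## VI. NUMERICAL EXAMPLES

The following numbers are evaluations of the formulas above, not simulation results.

The scenario of [11] has $\tau_{\max}=2.5$ N·m, $R_0=I_3$, and $R_d=\exp(\frac\pi2\hat e_y)$. Its single cone has $a_b=[0\;\,0\;\,1]^\top$, $a_c=[-0.791\;\,0.061\;\,{-0.609}]^\top$, and $\theta=160^\circ$. This gives $d(R_0)\approx32.5^\circ$ and $d(R_d)\approx17.7^\circ$, so (12) yields $\Gamma_*\approx0.77$ J. The rigid body in that scenario starts with $0.35$ J. The maneuver can therefore be guaranteed without knowing the inertia, even if a further $0.42$ J is stored in unmodeled parts. With a further $0.43$ J, no controller can guarantee it for the whole class.

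Next, consider a $90^\circ$ roll about the boresight at a constant clearance of $0.01$ rad. Take $\tau_{\max}=2.5$ N·m, $\bar J=1000$ kg·m², $E_0=\Gamma_*/2$, and $\delta=0.01$ rad. Then (23) gives

$$1507\text{ s}\le T_\delta^*\le1755\text{ s}.$$

A known spherical rigid body of this inertia completes the roll from rest to rest in about $50$ s. The factor of about $30$ applies to every robust controller, including those that optimize online. Reducing it requires more information about the plant.

## VII. CONCLUSIONS

For spacecraft known only through their energy and momentum balances, constrained reorientation has a sharp energy threshold: the maximum torque times the bottleneck clearance. An explicit governor works at every energy below it. Under the conditions of Theorem 5, the governor with large gains also has the optimal order of slew time, and it has the optimal leading constant for eigenaxis slews that are tightest at the target.

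We have not decided the boundary case $E_0=\Gamma_*$ or found the exact time constant for curved paths. The converse results allow the hub to be arbitrarily light, so a known hub inertia may permit better guarantees. Moving targets, disturbances, measurement noise, and momentum-exchange actuators are not treated.
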